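# A Stochastic Particle Flow for Nonlinear High-Dimensional Filtering in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle flow filters replace importance weights by the motion of equally weighted samples, in the hope of avoiding a cost exponential in the dimension. The motion depends on a prior density that must be rebuilt from the filter's own imperfect output at every step. We construct a flow for which the error of this whole recursion can be bounded. The dynamics are an arbitrary simulator followed by nondegenerate Gaussian noise. The only further assumption is that the exact forecast distributions have bounded covariance after conditioning on Gaussian measurements. This covers strongly log-concave forecasts, as well as multimodal ones with an unknown interaction structure. In dimension $n$, the filter stays within $\varepsilon$ of the Bayes filter in total variation for $T$ steps, using $\exp O(\log^3 n+\log^9(T/\varepsilon))$ simulations and operations per step. Neither spatial locality nor filter stability is assumed. We also show that every simulation-based filter needs $\exp\Omega(\log^2 n)$ simulations on this class, so its complexity is quasi-polynomial and not polynomial.

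## 1 Introduction

A filter that keeps only the current state, and knows its dynamics only through simulation, faces two difficulties in high dimensions:

- *Representing the prior.* The posterior typically occupies a region of exponentially small prior probability. No sample of moderate size visits that region, so the prior has to be extrapolated to it.
- *Living with its own errors.* The output of one update is the input of the next. If each update multiplies the error by even a constant greater than one, the accuracy required at the start is exponentially small in the number of steps.

Whether these difficulties can be overcome for well-behaved densities is a question that goes back at least to Daum & Huang [2]. Importance weights collapse even for independent coordinates [3]. Rebeschini & van Handel [4] obtained dimension-free bounds on local marginals, given a known graph with weak interactions. The mean-field ensemble Kalman filter is provably accurate near the Gaussian case [5]. Transport and score-based filters [6, 7] are more flexible, and convergence of transport filters to their mean-field limits has been quantified [8]. That theory does not give a subexponential cost for reaching the Bayes filter.

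De Melo, Maskell, Fasiolo & Daum [1] proposed to move equally weighted particles by a Langevin diffusion whose invariant law is the current posterior. Like marginal particle filters [9] and sequential MCMC [10], their method avoids the space of paths. Their error analysis concerns a single strongly log-concave target whose gradient is available. They point out that it omits the error made in approximating the filtering density. Both difficulties above lie in that omitted term.

The first difficulty has recently been studied for static distributions. Polynomial score regression learns Gaussian mixtures [11, 12]. Under curvature bounds, low-order moments control a distribution after Gaussian smoothing [13], and dimension-free polynomial approximation is available beyond the Gaussian case [14, 15]. Guarantees for exact samples cannot simply be iterated, however. Accuracy $\eta$ takes far more than $1/\eta$ samples, so the next training set contains many erroneous points, which nonlinear dynamics may send anywhere.

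For the second difficulty, Boyen & Koller [16] assume a mixing signal and a bound on the projection error. Bousquet, Kane & Moran [17] give a projection that barely increases the distance to any member of a finite class, but its running time grows with the size of the class.

In this article we address both difficulties with one algorithm, which runs in quasi-polynomial time (Theorem 5). To our knowledge, no subexponential running time was previously known for this problem, even with strongly log-concave forecasts. The construction has three ingredients.

1. The drift is learned as a polynomial in the *driving noise* of the flow. Approximation then takes place under an exactly Gaussian measure, whatever errors have been made before.
2. The coefficients are estimated robustly, and a convex penalty keeps the drift nearly Lipschitz. The output error is then at most a dimension-free multiple of the input error.
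3. The same penalty forces almost all of the output error to be a bounded reweighting of the exact law. Our class of forecasts is stable under such reweightings. The next update therefore treats this part of the error as a legitimate prior and does not amplify it.

Section 2 states the problem and Section 3 describes the flow. Section 4 explains how the flow is learned. Section 5 gives the filter, the main theorem and the lower bound. Section 6 contains examples and Section 7 concludes. Proofs are in the Appendix.

## 2 Sequential Monte Carlo Filtering

Let $x_k\in\mathbb R^{n_x}$ be the state, $y_k\in\mathbb R^{n_y}$ the observation, and $n=n_y+n_x$. We consider $x_0\sim\pi_0$ and

$$z_k\sim K_k(x_{k-1},\cdot),\qquad \begin{pmatrix}y_k\\x_k\end{pmatrix}=G_k(z_k+\xi_k),\qquad \xi_k\sim\mathcal N(0,I_n).\tag{2.1}$$

The noises $\xi_k$ are independent. Each $G_k$ is a known invertible block lower triangular matrix. The law $\pi_0$ and the Markov kernels $K_k$ are arbitrary, and the filter can only sample from them. The goal is to sample from $\pi_k=\mathrm{Law}(x_k\mid y_{1:k})$.

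This form contains the usual model $x_k=f(x_{k-1})+u_k$, $y_k=h(x_k)+v_k$, with Gaussian noises of covariances $Q,R\succ0$.

- If $h(x)=Hx$, let $G_k$ be the Cholesky factor of the covariance of $(Hu_k+v_k,u_k)$. Then $z_k$ is a linear isometric image of $Q^{-1/2}f(x_{k-1})$.
- If $h$ is nonlinear, take $z_k=(R^{-1/2}h(x_k),Q^{-1/2}f(x_k))$ and regard $x_{k+1}$ as the new state. The recursion then produces $\mathrm{Law}(x_{k+1}\mid y_{1:k})$.

For a probability measure $\nu$ on $\mathbb R^n$ and $\Gamma=\mathrm{diag}(s_1I_{n_y},s_2I_{n_x})$, define

$$\Lambda(\Gamma,v)=\log\int e^{v\cdot z-z^T\Gamma z/2}\,\nu(dz),\qquad \nu_{\Gamma,v}(dz)=e^{v\cdot z-z^T\Gamma z/2-\Lambda(\Gamma,v)}\,\nu(dz).$$

These are the posteriors of $\nu$ under Gaussian measurements. For $\kappa\ge1$, let $\mathcal K(\kappa)$ be the class of $\nu$ for which $\Lambda$ is finite and

$$\mathrm{Cov}(\nu_{\Gamma,v})\preceq\kappa I_n\qquad\text{for all }v\in\mathbb R^n,\ s_1,s_2\in[0,2].\tag{2.2}$$

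Conditions of this type are familiar from localization schemes [18]. They express decay of correlations without reference to a graph.

**Assumption A.** For every $k\le T$, the exact forecast $\nu_k=\mathrm{Law}(z_k\mid y_{1:k-1})$ belongs to $\mathcal K(\kappa)$ almost surely.

Nothing is assumed about filters started from other initial laws.

We write $d_H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$ for the Hellinger distance. Markov kernels do not increase it, $d_H^2/2\le\|p-q\|_{\rm TV}\le d_H$, and $d_H^2\le\mathrm{KL}$. The positive constants $c,C$ depend only on $\kappa$ and may change between occurrences. An operation on real numbers, a standard random draw, and a call to a simulator each cost one unit.

## 3 Particle Flow

### 3.1 Dynamics of Particles

We use a pseudo-time $\lambda\in[0,2]$. Let $P_\lambda$ be the projection onto the first $n_y$ coordinates for $\lambda<1$, and onto the last $n_x$ coordinates for $\lambda\ge1$. Put $\Gamma_\lambda=\int_0^\lambda P_s\,ds$. For $z\sim\nu$ and an independent Brownian motion $B$, let $\mathcal P_\nu$ be the law of the path

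$$V_\lambda=\Gamma_\lambda z+\int_0^\lambda P_s\,dB_s.\tag{3.1}$$

The endpoint $V_2$ is distributed as $z+\xi$. The first half of the path generates the observation, and the second half generates the state.

Up to time $\lambda$, this law has density $e^{\Lambda(\Gamma_\lambda,V_\lambda)}$ relative to the driftless path. Given the path so far, $z$ has law $\nu_{\Gamma_\lambda,V_\lambda}$. Write

$$a(\lambda,v)=\nabla_v\Lambda(\Gamma_\lambda,v),\qquad A(\lambda,v)=\nabla_v^2\Lambda(\Gamma_\lambda,v)$$

for the mean and covariance of $\nu_{\Gamma_\lambda,v}$. In its own filtration the path solves

$$dV_\lambda=P_\lambda\big(a(\lambda,V_\lambda)\,d\lambda+dW_\lambda\big),\tag{3.2}$$

where $W$ is a Brownian motion. This is Föllmer's process [19], also known as stochastic localization [20].

### 3.2 Integration Method

Choose a step size $\Delta$ with $1/\Delta$ an integer. Set $J=2/\Delta$, $\lambda_j=j\Delta$ and $P_j=P_{\lambda_j}$. The vectors $\omega_j=\Delta^{-1/2}P_j(W_{\lambda_{j+1}}-W_{\lambda_j})$ are independent and standard Gaussian in their respective blocks. Let $\gamma$ be their joint law. For functions of $\omega$, the symbol $\|\cdot\|$ denotes the $L^2(\gamma)$ norm, with the Euclidean or Hilbert–Schmidt norm on values.

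A *flow* is a sequence of functions $\alpha_j(\omega_0,\dots,\omega_{j-1})\in\mathbb R^n$ for $0\le j<J$. Its path law $\mathcal Q$ is given by $dV=P_j(\alpha_j\,d\lambda+dW)$ on $[\lambda_j,\lambda_{j+1})$. On the grid,

$$V_{\lambda_{j+1}}=V_{\lambda_j}+\Delta P_j\alpha_j+\sqrt\Delta\,\omega_j,\qquad V_0=0.\tag{3.3}$$

Given any path, we can solve (3.3) successively for $\omega_0,\omega_1,\dots$. We call this *encoding* the path.

The *ideal flow* $\alpha^*$ of $\nu$ is the Euler scheme for (3.2). It is defined by $\alpha_j^*=a(\lambda_j,V^*_{\lambda_j})$, where $V^*$ follows (3.3) with drift $\alpha^*$.

### 3.3 The Measurement Update

A flow and an observation $y$ define the following sampler.

1. Draw a Brownian bridge on $[0,1]$ from $0$ to $(G^{11})^{-1}y$, where $G^{11}$ is the upper left block of $G$.
2. Encode the bridge.
3. Continue (3.3) to $\lambda=2$ with fresh Gaussian vectors.
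4. Return the last $n_x$ coordinates of $GV_2$.

We denote the output law by $q^y$. Under every $\mathcal P_\nu$, the first half of the path given $V_1$ is such a bridge, and the law of $V_2$ given the first half depends only on $V_1$. With the exact dynamics (3.2), this procedure would therefore return the exact posterior.

## 4 Learning the Stochastic Flow

Fix a precision $\eta\in(0,1/2)$, and set

$$\Delta=\lceil n/\eta^4\rceil^{-1},\qquad L=4\kappa e^{8\kappa},\qquad D=\lceil C_0\log^2(n/\eta)\rceil,$$

with $C_0=C_0(\kappa)$ sufficiently large. Let $\mathcal H_j\subset L^2(\gamma)$ be the space of $\mathbb R^n$-valued polynomials of degree at most $D$ in $\omega_0,\dots,\omega_{j-1}$. Let $\Pi$ be the orthogonal projection onto it. The dimension of $\mathcal H_j$ is at most $\exp(C\log^3(n/\eta))$.

### 4.1 Regularity of the Ideal Flow

**Lemma 1.** *If $\nu\in\mathcal K(\kappa)$, then each $\alpha_j^*$ is $L$-Lipschitz, and*

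$$\|\alpha_j^*-\Pi\alpha_j^*\|\le\|\nabla(\alpha_j^*-\Pi\alpha_j^*)\|\le\eta^3.$$

The Lipschitz bound is the mechanism behind the Brownian transport map [21]. Expansions of filters in Wiener chaos are classical [22]. What we need here is that a polylogarithmic degree suffices.

### 4.2 Estimating the Coefficients

The next lemma is a Hellinger form of robust mean estimation [23, 24].

**Lemma 2.** *There are a constant $c_0>0$ and an algorithm, RobustMean, with the following property. It receives $\kappa,\eta,\tau$ and samples from a law $P'$ on $\mathbb R^p$, and runs in time polynomial in $p/(\eta\tau)$. Suppose that $d_H(P,P')\le b$ for some $b\in[\eta,c_0]$ and some $P$ with covariance at most $(\kappa+4)I$. Then, with probability at least $1-\tau$, the output is within $Cb$ of the mean of $P$. The algorithm is not given $b$.*

### 4.3 The Lipschitz Penalty

A function that is small in $L^2$ could carry all of its norm on a rare set where it is large. Gaussian concentration rules this out for nearly Lipschitz functions.

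**Lemma 3.** *Let $\varphi\ge0$ belong to the Gaussian Sobolev space $W^{1,2}(\gamma)$. Suppose that $\|\varphi\|\le e^{-\ell}$ and $\|(|\nabla\varphi|-L')_+\|\le\zeta$, where $\ell\ge6$ and $L'\ge1$. Then, for every $r>0$,*

$$\|(\varphi-r)_+\|\le2^{\,1-r\sqrt\ell/(4L')}\,\|\varphi\|+\zeta.$$

Since $\gamma$ is known, we can impose the gradient condition by convex optimization, without any data. Below, $\mathrm{He}(\omega)$ is the vector of orthonormal Hermite polynomials of degree at most $D$ in $\omega_0,\dots,\omega_{j-1}$. Elements of $\mathcal H_j$ are identified with their coefficients.

> **Algorithm 1: Fitting a flow to samples from a law $\mu$**
>
> Let $\alpha_0$ be the output of RobustMean on samples from $\mu$. For $j=1,\dots,J-1$:
>
> 1. Draw fresh samples $z\sim\mu$. For each, simulate (3.1) on the grid up to $\lambda_j$ and encode it with $\alpha_0,\dots,\alpha_{j-1}$.
> 2. Apply RobustMean to the vectors $F=(z-\alpha_{j-1}(\omega))\otimes\mathrm{He}(\omega)$. Add the result to $\alpha_{j-1}$ and call the sum $\tilde\alpha_j$.
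> 3. Let $\alpha_j$ minimize, to within $\eta^2$, the convex function
>
> $$\Phi_j(\alpha)=\|\alpha-\tilde\alpha_j\|^2+\eta^{-4}\,\mathbb E_\gamma\big(|\nabla\alpha|_{\rm op}-L\big)_+^2$$
>
> over the unit ball around $\tilde\alpha_j$ in $\mathcal H_j$, using stochastic subgradient descent.
>
> Each subroutine is run with failure probability $\eta/(2J)$.

**Theorem 4.** *There is $b_0=b_0(\kappa)>0$ such that the following holds for $\eta\le b_0$. Algorithm 1 uses at most $\exp(C\log^3(n/\eta))$ samples and operations. Let $\mu$ be any law, and fix $\nu\in\mathcal K(\kappa)$ and $b\in[\eta,b_0]$ with $d_H(\mu,\nu)\le b$. With probability at least $1-\eta$, the path law $\mathcal Q$ of the fitted flow has both of these properties:*

*(i) $d_H(\mathcal Q,\mathcal P_\nu)\le Cb$.*

*(ii) There is a probability measure $\mathcal Q^\circ$ such that*

$$e^{-1}\le\frac{d\mathcal Q^\circ}{d\mathcal P_\nu}\le e,\qquad \|\mathcal Q-\mathcal Q^\circ\|_{\rm TV}\le Cb^2\exp\big(-c\log^{1/3}(1/b)\big).$$

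Part (i) alone would give (ii) with the bound $Cb^2$. The additional factor is what makes the recursion possible.

## 5 Stochastic Particle Flow as a Marginal Filter

> **Algorithm 2: The filter**
>
> Set $q_0=\pi_0$ and $\eta=\exp(-C_1\log^3(T/\varepsilon))$, with $C_1=C_1(\kappa)$ sufficiently large. For $k=1,\dots,T$:
>
> 1. Run Algorithm 1, with $e^4\kappa$ in place of $\kappa$, on $\mu_k=q_{k-1}K_k$. A sample of $\mu_k$ is obtained by drawing a particle from $q_{k-1}$ and calling the simulator.
> 2. Let $q_k=q^{y_k}$ be the sampler of Section 3.3 for the fitted flow. Discard the previous flow.

Given the observation and the fitted flow, the particles are independent and equally weighted.

**Theorem 5.** *Under Assumption A, let $T\ge1$ and $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$ over the observations and the fitting,*

$$\max_{k\le T}\|q_k-\pi_k\|_{\rm TV}\le\varepsilon.$$

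*Each step of Algorithm 2, and each draw from $q_k$, costs at most*

$$\exp\big(C\log^3n+C\log^9(T/\varepsilon)\big).$$

The proof applies Theorem 4 twice to the same run. We first take $\nu$ to be a bounded reweighting of the exact forecast that lies very close to $\mu_k$. Part (i) then shows that the step adds only $O(\eta)$ to the accumulated error. We next take $\nu$ to be the exact forecast. Part (ii) then supplies the bounded reweighting needed at the following step.

The cost cannot be made polynomial.

**Theorem 6.** *Let $n_y=n_x$ be sufficiently large. Suppose that an algorithm makes at most $N$ simulator calls and achieves $\|q_1-\pi_1\|_{\rm TV}\le1/3$ with probability at least $1/2$, for every model satisfying Assumption A with $\kappa=2$. Then $N\ge\exp(c\log^2n)$. This remains true if the sensor is linear and the forecast has density $e^{-U}$ with $\frac78I\preceq\nabla^2U\preceq\frac98I$.*

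## 6 Examples

### 6.1 Log-Concave Forecasts

Suppose the sensor is linear and the law of $Q^{-1/2}f(x_{k-1})$ given $y_{1:k-1}$ is $\kappa^{-1}$-strongly log-concave. Gaussian measurements preserve this property, so the Brascamp–Lieb inequality gives Assumption A.

For instance, let $x_k=Mx_{k-1}+w_k+u_k$, with $Q=I$ and $|M|_{\rm op}\le\rho<1$. Let $x_0$ and the $w_k$ be independent, with unknown $1$-strongly log-concave laws. The standard closure properties of strong log-concavity [25] give Assumption A with $\kappa=2/(1-\rho^2)$.

### 6.2 Hidden Subsystems with Nonlinear Sensors

Suppose the model consists of independent subsystems with standard Gaussian noises, each satisfying $|(h,f)|\le B$. The maps may be discontinuous. The state and the observation may each be presented in an unknown orthonormal basis. In the original bases, every $\nu_{\Gamma,v}$ is a product of measures supported in balls of radius $B$. Assumption A therefore holds with $\kappa=\max(1,B^2)$.

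### 6.3 Inference on Large Networks

Given $x_{k-1}$, let the spins $s_{k,i}\in\{-1,1\}$ be independent, with probabilities proportional to $e^{s_{k,i}\theta_{k,i}}$, where

$$\theta_k=M\tanh(x_{k-1}),\qquad x_k=Bs_k+u_k,\qquad y_k=x_k+v_k.$$

Here $B>0$ is a scalar, $Q=R=I$, and $x_0$ has independent coordinates. The unknown matrix $M$ has absolute row and column sums at most $1/5$, and its pattern is arbitrary. For large $B$ the predictive density is highly multimodal.

Condition on $y_{1:k-1}$ and apply a tilt as in (2.2). Treat the variables with a common index $(j,i)$ as one site. Their joint law is a product measure weighted by $\exp\sum_{j,i}(s_{j,i}\theta_{j,i}-\log\cosh\theta_{j,i})$.

A perturbation of a log-density with oscillation $t$ changes the law by at most $t/4$ in total variation. The Dobrushin influence between $(j,i)$ and $(j-1,l)$ is therefore at most $|M_{il}|$. Between $(j-1,l)$ and $(j-1,l')$ it is at most $\sum_i|M_{il}M_{il'}|$.

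These bounds form a symmetric matrix $\mathsf C$ with row sums at most $2/5+1/25<1/2$. The Dobrushin covariance estimate [26, Proposition 8.34] bounds the absolute spin covariances by the entries of $(I-\mathsf C)^{-1}$. Hence Assumption A holds with $\kappa=\max(1,2B^2)$.

## 7 Conclusions and Future Work

When the exact forecasts satisfy (2.2), an equally weighted marginal particle flow can follow the full Bayes filter in quasi-polynomial time, from simulations alone and over polynomially many steps. Polynomial cost is impossible under the same conditions.

This is a complexity result. The constants grow rapidly with $\kappa$, and we do not claim that the algorithm is practical. The hypothesis concerns the forecast before noise is added, so it differs from the posterior log-concavity used in [1].

Three questions remain open: the gap between $\log^2n$ and $\log^3n$ in the exponent, the removal of the dependence on $T$, and the treatment of degenerate noise.

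## Appendix A. Proofs

We use two standard inequalities [27]. A density $e^{-U}$ with $\nabla^2U\succeq mI$ satisfies $\mathrm{Var}\,g\le m^{-1}\mathbb E|\nabla g|^2$. The standard Gaussian satisfies $\mathrm{Ent}(g^2)\le2\mathbb E|\nabla g|^2$.

### A.1 Auxiliary Results

**Proof of Lemma 1.** For a smooth map $g$ with values in $\mathbb R^n$ and $k\ge1$, define

$$[g]_k=\frac1{k!}\sup_{u,\ |\theta|=1}\big|\nabla^k(\theta\cdot g)(u)\big|_{\rm HS}.$$

*Step 1: the posterior mean.* We claim that

$$[a(\lambda,\cdot)]_k\le\sqrt\kappa\,(2\sqrt\kappa)^k.\tag{A.1}$$

Let $\sigma=1/(2\kappa)$ and $\Gamma=\Gamma_\lambda$. Draw $z\sim\nu_{\Gamma,v}$ and put $w=v+\sigma z+\sqrt\sigma\,\xi$, with $\xi$ standard Gaussian. The density of $w$ is proportional to

$$\exp\big(v\cdot w/\sigma-|w|^2/(2\sigma)+\Lambda(\Gamma+\sigma I,w)\big).$$

This is an exponential family in $v$ with statistic $S=w/\sigma$. By (2.2) it is $(2\sigma)^{-1}$-strongly log-concave, so $S$ has Poincaré constant at most $4\kappa$. Moreover, $\theta\cdot a(\lambda,v)=\mathbb Eg(w)$, where $g=\theta\cdot\nabla\Lambda(\Gamma+\sigma I,\cdot)$ does not depend on $v$. Since $g(w)=\mathbb E[\theta\cdot z\mid w]$, its variance is at most $\kappa$.

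We now iterate the Poincaré inequality, as in [28]. Define the Appell tensors

$$\mathsf A_k(S)=\nabla_u^k\big(e^{u\cdot S}/\mathbb Ee^{u\cdot S}\big)\big|_{u=0}.$$

They have mean zero for $k\ge1$, and $\nabla^k(\theta\cdot a)=\mathbb E[g\,\mathsf A_k]$. For a symmetric tensor $\mathsf T$ with slices $\mathsf T_i$, we have $\partial_{S_i}\langle\mathsf T,\mathsf A_k\rangle=k\langle\mathsf T_i,\mathsf A_{k-1}\rangle$. Induction gives

$$\mathbb E\langle\mathsf T,\mathsf A_k\rangle^2\le(4\kappa)^k(k!)^2|\mathsf T|_{\rm HS}^2.$$

The Cauchy–Schwarz inequality proves (A.1).

*Step 2: composition.* The number $[g]_k$ bounds the operator norm of $\theta\mapsto\nabla^k(\theta\cdot g)/k!$. Operator norms multiply under tensor products, and symmetrization is a contraction. The chain rule therefore gives

$$[g_1\circ g_2]_k\le\sum_{r\ge1}[g_1]_r\sum_{\substack{k_1+\dots+k_r=k\\k_i\ge1}}\ \prod_{i=1}^r[g_2]_{k_i}.$$

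Let $R_0=4\sqrt\kappa\,e^{8\kappa}$ and $f_j=\sum_{k\ge1}[V^*_{\lambda_j}]_kR_0^{-k}$. Put $\mathsf m(u)=\sqrt\kappa\sum_{r\ge1}(2\sqrt\kappa\,u)^r$, so that $\mathsf m(u)\le4\kappa u$ when $u\le1/(4\sqrt\kappa)$. The linear map $\omega\mapsto\sum_{i<j}\sqrt\Delta\,\omega_i$ has norm at most one. Thus

$$f_j\le R_0^{-1}+\Delta\sum_{i<j}\mathsf m(f_i).$$

By induction, $f_j\le R_0^{-1}(1+4\kappa\Delta)^j\le1/(4\sqrt\kappa)$. It follows that $[\alpha_j^*]_k\le \mathsf m(f_j)R_0^k\le\sqrt\kappa\,R_0^k$. The case $k=1$ is the Lipschitz bound.

*Step 3: truncation.* Let $c_r$ be the squared norm of the degree-$r$ Hermite component of $\alpha_j^*$. Then

$$\sum_r r(r-1)\cdots(r-k+1)\,c_r=\|\nabla^k\alpha_j^*\|^2\le n\kappa(k!)^2R_0^{2k}.$$

For $D'=\lceil8R_0^2k^2\rceil$ and $r>D'$, the falling factorial is at least $r(D'/2)^{k-1}$. Hence $\sum_{r>D'}rc_r\le n\kappa D'4^{-k}$. This is at most $\eta^6$ for $k=\lceil C\log(n/\eta)\rceil$. Choose $C_0$ so that $D\ge D'$. ∎

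**Proof of Lemma 2.** We use the following result [23, 24], with confidence amplified by repetition. Suppose we are given $\sigma$, a sufficiently small $t$, and samples from a law within total variation $t$ of a law with covariance at most $\sigma^2I$. Then the mean of the latter law can be estimated to within $O(\sigma\sqrt t)$, with probability $1-\tau$, in time polynomial in $p/(t\tau)$.

Let $f,f'$ be densities of $P,P'$, and let $m$ be the mean of $P$. Put $g=\min(f',4f)$, and let $P''$ be its normalization. On $\{f'>4f\}$ we have $f'\le4(\sqrt{f'}-\sqrt f)^2$. Thus $\int g\ge1-4b^2\ge1/2$, and $\|P'-P''\|_{\rm TV}\le4b^2$. Also, $P''$ has covariance at most $8(\kappa+4)I$. For a unit vector $\theta$,

$$\Big|\int\theta\cdot(x-m)(g-f)\Big|\le\|\sqrt g-\sqrt f\|_{L^2}\ \big\|\theta\cdot(x-m)(\sqrt g+\sqrt f)\big\|_{L^2}\le3b\sqrt{\kappa+4}.$$

So the mean of $P''$ is within $Cb$ of $m$.

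Run the cited estimator with $t=4b_i^2$ for all levels $b_i=2^{-i}c_0\ge\eta$. With probability $1-\tau$, its outputs satisfy $|m_i-m|\le C'b_i$ whenever $b_i\ge b$, for a known constant $C'$. Following Lepski's rule, return $m_i$ for the largest $i$ such that $|m_i-m_l|\le2C'b_l$ for all $l\le i$.

The last index $i^*$ with $b_{i^*}\ge b$ passes this test. The output is therefore within $3C'b_{i^*}\le6C'b$ of $m$.The cited estimator also covers laws with covariance at most $\kappa I$, as needed for $\alpha_0$. ∎

**Proof of Lemma 3.** Put $m(s)=\|(\varphi-s)_+\|^2$ and $t=4L'/\sqrt\ell$. For $s\ge t$, Markov's inequality gives $\gamma(\varphi>s)\le e^{-2\ell}/t^2\le e^{-\ell}$.

A function $g$ supported on a set of measure at most $e^{-\ell}$ has $\mathrm{Ent}(g^2)\ge\ell\,\mathbb Eg^2$. Applying the logarithmic Sobolev inequality to $(\varphi-s)_+$ yields

$$m(s)\le\frac4\ell\big(L'^2\gamma(\varphi>s)+\zeta^2\big)\le\frac14m(s-t)+\frac{4\zeta^2}{\ell}.$$

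Iterating gives $m(it)\le4^{-i}\|\varphi\|^2+\zeta^2$. Take $i=\lfloor r/t\rfloor$. ∎

### A.2 Accuracy of the Fitted Flow

Fix $\nu\in\mathcal K(\kappa)$ and a polynomial flow $\alpha$. Under its law $\mathcal Q$, put

$$a_j=a(\lambda_j,V_{\lambda_j}),\qquad \mathsf e_\lambda=a(\lambda,V_\lambda)-\alpha_{\lfloor\lambda/\Delta\rfloor},$$

$$\varphi_j^2=\Delta\sum_{i<j}|a_i-\alpha_i|^2,\qquad \psi_j^2=\int_0^{\lambda_j}\big|a(\lambda,V_\lambda)-a_{\lfloor\lambda/\Delta\rfloor}\big|^2d\lambda.$$

Thus $\varphi_j$ measures the fitting error and is a function of $\omega$, while $\psi_j$ measures the discretization error.

Direct differentiation gives $\partial_\lambda[\Lambda(\Gamma_\lambda,v)]=-\frac12(\mathrm{tr}(P_\lambda A)+|P_\lambda a|^2)$. By Itô's formula,

$$da(\lambda,V_\lambda)=AP_\lambda(dW_\lambda-\mathsf e_\lambda\,d\lambda).\tag{A.2}$$

Both path laws have positive densities relative to the driftless path. Their likelihood ratio $r_\lambda=d\mathcal P_\nu/d\mathcal Q$ up to time $\lambda$ satisfies

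$$\log r_\lambda=N_\lambda-\tfrac12\langle N\rangle_\lambda,\qquad N_\lambda=\int_0^\lambda P_s\mathsf e_s\cdot dW_s,\qquad \langle N\rangle_{\lambda_j}^{1/2}\le\varphi_j+\psi_j.\tag{A.3}$$

**Lemma 7.** *Suppose $16\kappa^2n\Delta\le1$ and $\|\varphi_j\|\le1$. Then $\mathbb E\psi_j^2\le C\eta^4$ and $\|a_j-a_{j-1}\|\le C\eta^2$. The Hellinger distance between $\mathcal Q$ and $\mathcal P_\nu$ on $[0,\lambda_j]$ is at most $\|\varphi_j\|+C\eta^2$.*

*Proof.* Let $E=\mathbb E\int_0^{\lambda_j}|\mathsf e_\lambda|^2d\lambda$. This is finite, because $a$ is Lipschitz in $v$ and the flow is polynomial. By (A.2), an increment of $a(\lambda,V_\lambda)$ within one step has second moment at most $2\kappa^2\Delta(E+n)$. Therefore

$$\mathbb E\psi_j^2\le4\kappa^2\Delta(E+n),\qquad E\le2+8\kappa^2\Delta(E+n).$$

This gives $E\le5$. The first two claims follow from $n\Delta\le\eta^4$. The last follows from (A.3), since the relative entropy is $\frac12\mathbb E\langle N\rangle_{\lambda_j}$. ∎

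**Proof of Theorem 4.** Let $\Theta\ge1$ be a constant chosen below, and put $\beta_j=be^{\Theta^2\lambda_j}$. The constant $b_0$ is chosen after $\Theta$, so all $\beta_j$ can be assumed small. We prove by induction that, as long as the subroutines succeed,

$$\|\alpha_j-\alpha_j^*\|\le\Theta\beta_j,\qquad \big\|(|\nabla\alpha_j|_{\rm op}-L)_+\big\|\le\eta^2.\tag{A.4}$$

In Steps 1–4, the constants $C$ do not depend on $\Theta$. For $j=0$, the claim follows from Lemma 2, since $\alpha_0^*$ is the mean of $\nu$. Assume it for all $i<j$.

*Step 1: accumulated error.* We have $\Delta\sum_{i<j}\Theta^2\beta_i^2\le\beta_j^2/2$, and hence $\Delta\sum_{i<j}\Theta\beta_i\le\beta_j$. Since $a$ is $\kappa$-Lipschitz in $v$,

$$\|a_i-\alpha_i^*\|\le\kappa\beta_j\quad(i\le j),\qquad \|\varphi_j\|\le3\kappa\beta_j.\tag{A.5}$$

By Lemma 7, the two path laws up to $\lambda_j$ are within Hellinger distance $C\beta_j$.

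*Step 2: the residual is rarely large.* Let $\varrho=a_j-\alpha_{j-1}$. Lemma 7, (A.4) and (A.5) give $\|\varrho\|\le(\Theta+C)\beta_j$. From (3.3),

$$|\nabla a_j|_{\rm op}\le\kappa\Big(1+\Delta\sum_{i<j}|\nabla\alpha_i|_{\rm op}\Big).\tag{A.6}$$

Thus $|\varrho|$ satisfies the gradient condition of Lemma 3 with $L'=\kappa(1+2L)+L$ and $\zeta=(2\kappa+1)\eta^2$. As $b_0\to0$, the admissible value of $\ell$ in that lemma tends to infinity. For $b_0$ small enough in terms of $\kappa$ and $\Theta$, we obtain

$$\|(|\varrho|-1)_+\|\le\beta_j.\tag{A.7}$$

*Step 3: robust estimation.* Consider an auxiliary experiment in which the path has law $\mathcal Q$ and, given the path up to $\lambda_j$, the vector $z$ has law $\nu_{\Gamma_{\lambda_j},V_{\lambda_j}}$. Here $\omega\sim\gamma$, and $z$ has conditional mean $a_j$ and conditional covariance at most $\kappa I$.

The actual training pair $(\omega,z)$ is within Hellinger distance $C\beta_j$ of this experiment. Indeed, replacing $\mu$ by $\nu$ costs at most $b$. Replacing the path law $\mathcal P_\nu$ by $\mathcal Q$, with the same conditional law of $z$, costs at most $C\beta_j$.

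In the auxiliary experiment put $F'=F\,\mathbf 1\{|\varrho|\le2\}$. For $g\in\mathcal H_j$ we have $\langle F,g\rangle=(z-\alpha_{j-1}(\omega))\cdot g(\omega)$, so

$$\mathbb E\langle F',g\rangle^2\le(\kappa+4)\|g\|^2.$$

By (A.7), $\mathbb P(F'\ne F)\le\beta_j^2$ and

$$\|\mathbb EF'-\Pi\varrho\|\le\|\varrho\,\mathbf 1\{|\varrho|>2\}\|\le2\beta_j.$$

Lemma 2 applies with $P=\mathrm{Law}(F')$ and Hellinger distance $C\beta_j$. Since $\Pi\varrho=\Pi a_j-\alpha_{j-1}$, combining it with (A.5) gives

$$\|\tilde\alpha_j-\Pi\alpha_j^*\|\le C\beta_j.$$

*Step 4: the penalty.* The function $\Pi\alpha_j^*$ is feasible, and Lemma 1 gives $\Phi_j(\Pi\alpha_j^*)\le C\beta_j^2+\eta^2$. Hence $\Phi_j(\alpha_j)\le C\beta_j^2\le1$.

This proves the second part of (A.4). It also gives $\|\alpha_j-\alpha_j^*\|\le C\beta_j$. Choosing $\Theta$ at least as large as this last constant closes the induction. The calculation in Step 1 at $j=J$ gives $\|\varphi_J\|\le Cb$ and proves (i).

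*Step 5: bounded reweighting.* Let $\tau$ be the first time at which $|\log r_\lambda|=1$, and define

$$\frac{d\mathcal Q^\circ}{d\mathcal P_\nu}=\frac1{r_{\tau\wedge2}}.$$

By optional stopping, this is a probability density, and it takes values in $[e^{-1},e]$. The measures $\mathcal Q$ and $\mathcal Q^\circ$ agree on $\{\tau>2\}$. It remains to bound $\mathcal Q(\tau\le2)$.

Take $\ell=\log(1/(Cb))$ with $\|\varphi_J\|\le e^{-\ell}$, and put $s=\ell^{-1/6}$. We have

$$|\nabla\varphi_J|\le\Big(\Delta\sum_i|\nabla(a_i-\alpha_i)|_{\rm op}^2\Big)^{1/2}.$$

By (A.4) and (A.6), Lemma 3 applies to $\varphi_J$ with $L'=C$ and $\zeta=C\eta^2$. Together with (A.3) and Lemma 7, this gives

$$\mathcal Q(\langle N\rangle_2>s^2)\le\frac{16}{s^2}\|(\varphi_J-s/4)_+\|^2+\frac4{s^2}\mathbb E\psi_J^2\le C\ell^{1/3}\big(b^2e^{-c\ell^{1/3}}+\eta^4\big).$$

Let $N'$ be $N$ stopped when its quadratic variation reaches $s^2$. If $\tau\le2$ and $\langle N\rangle_2\le s^2\le1$, then $\sup|N'|\ge1/2$.

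By Doob's inequality, $|N'|$ reaches $1/4$ with probability at most $16\,\mathbb E\langle N\rangle_2\le Cb^2$. Conditionally on doing so, it moves a further $1/4$ with probability at most $2e^{-1/(32s^2)}$, by the exponential martingale inequality. Adding the two bounds and using $\eta\le b$, we get

$$\mathcal Q(\tau\le2)\le Cb^2e^{-c\ell^{1/3}}.$$

This proves (ii).

*Step 6: cost.* Let $p=\max_j\dim\mathcal H_j$. Simulation, encoding and RobustMean cost a polynomial in $pJ/\eta$.

On the feasible ball in Step 4, the Poincaré inequality gives $\|\alpha-\mathbb E\alpha\|\le2+L\sqrt n$. One Gaussian sample provides an unbiased subgradient of the penalty, with norm at most

$$2\eta^{-4}\,\|\alpha-\mathbb E\alpha\|\,|\nabla\mathrm{He}(\omega)|_{\rm HS}^2.$$

Gaussian hypercontractivity gives $\mathbb E|\nabla\mathrm{He}|_{\rm HS}^4\le9^D(Dp)^2$.

On a unit ball, $m$ iterations of averaged projected stochastic subgradient descent have expected error $O(\sigma/\sqrt m)$, where $\sigma^2$ bounds the second moment of the subgradients [29]. By Markov's inequality, a number of iterations polynomial in $9^DpJ/\eta$ gives the required accuracy and confidence.

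The total cost is $\exp(C\log^3(n/\eta))$. A union bound over the subroutines finishes the proof. ∎

### A.3 Proof of Theorem 5

Decreasing $\varepsilon$ by a constant factor if necessary, we may assume that $S=T/\varepsilon$ is large in terms of $\kappa$. Put $\delta=S^3\eta$. For large $C_1$ we have $\delta\le\min(b_0,S^{-3})$. Write $d_k=d_H(q_k,\pi_k)$.

We construct decreasing events $E_k$ on which there is a probability measure $q_k^\circ$ satisfying

$$d_k\le\delta,\qquad d_H(q_k,q_k^\circ)\le\eta,\qquad e^{-2}\le\frac{dq_k^\circ}{d\pi_k}\le e^2.\tag{A.8}$$

For $k=0$, take the whole space and $q_0^\circ=\pi_0$. Condition now on a history in $E_{k-1}$.

*Step 1: two comparison forecasts.* Let $\nu=\pi_{k-1}K_k$ and $\nu^\circ=q_{k-1}^\circ K_k$. Their density ratio lies in $[e^{-2},e^2]$. Hence $\nu^\circ_{\Gamma,v}\le e^4\nu_{\Gamma,v}$ for every tilt.

Since variance is the smallest mean square deviation from a constant, $\nu^\circ\in\mathcal K(e^4\kappa)$. Also,

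$$d_H(\mu_k,\nu^\circ)\le\eta,\qquad d_H(\mu_k,\nu)\le\delta,\qquad d_H(\nu^\circ,\nu)\le d_{k-1}+\eta.$$

With probability at least $1-2\eta$, Theorem 4 holds both for $(\nu^\circ,\eta)$ and for $(\nu,\delta)$. Condition on such a fitted flow. The next observation is independent of the fitting given $y_{1:k-1}$, so it still has its exact predictive density $p(y)$. Let $\pi^y$ denote the exact posterior.

*Step 2: the accumulated error.* Let $\mathcal R$ be the path law whose first half follows $\mathcal P_{\nu^\circ}$ and whose second half is continued by the fitted flow. Under $\mathcal R$, the conditional law of the state given $y$ is exactly $q^y$. Moreover,

$$d_H(\mathcal R,\mathcal Q)\le d_H(\mathcal P_{\nu^\circ},\mathcal Q)\le C\eta.$$

The triangle inequality gives $d_H(\mathcal R,\mathcal P_\nu)\le d_{k-1}+C\eta$. Let $p'$ be the observation density under $\mathcal R$. Passing to the joint laws of observation and state, and expanding their squared Hellinger distance, we obtain

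$$\int(\sqrt p-\sqrt{p'})^2\,dy+\int\sqrt{pp'}\;d_H(q^y,\pi^y)^2\,dy\le(d_{k-1}+C\eta)^2.$$

Let $Y=\{y:\sqrt{p'}\ge(1-\frac1{2T})\sqrt p\}$. The two terms give, respectively,

$$\int_{Y^c}p\le CT^2\delta^2,\qquad \int_Yp\;d_H(q^y,\pi^y)^2\le(1+1/T)(d_{k-1}+C\eta)^2.\tag{A.9}$$

*Step 3: renewing the bounded reweighting.* Take $\mathcal Q^\circ$ from Theorem 4(ii) for $(\nu,\delta)$. Given the first half of the path, its conditional density relative to $\mathcal P_\nu$ lies in $[e^{-2},e^2]$.

Define $q^{\circ,y}$ by drawing the bridge for $y$ and continuing under $\mathcal Q^\circ$. Then $e^{-2}\le dq^{\circ,y}/d\pi^y\le e^2$.

For two joint laws, the average total variation distance between their conditionals, under either marginal, is at most twice their total variation distance. Using this fact and $\mathcal P_\nu\le e\,\mathcal Q^\circ$, we get

$$\int p\;d_H(q^y,q^{\circ,y})^2\le4e\,\|\mathcal Q-\mathcal Q^\circ\|_{\rm TV}.$$

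Put $q_k^\circ=q^{\circ,y_k}$. By Markov's inequality, for $C_1$ sufficiently large,

$$\mathbb P\big(d_H(q_k,q_k^\circ)>\eta\big)\le CS^6\exp\big(-c\log^{1/3}(1/\delta)\big)\le S^{-3}.\tag{A.10}$$

*Step 4: conclusion.* Let $E_k'$ be the event that $E_{k-1}$ holds, the fitting succeeds, and $y_k\in Y$. Let $E_k\subset E_k'$ be the event that (A.8) also holds.

Set $m_k^2=\mathbb E[d_k^2\mathbf 1_{E_k'}]$, with $m_0=0$. By (A.9) and Minkowski's inequality,

$$m_k\le(1+1/T)^{1/2}(m_{k-1}+C\eta).$$

Thus $m_k\le CT\eta$ for $k\le T$, and $\mathbb P(E_k'\cap\{d_k>\delta\})\le CS^{-4}$. Summing all failure probabilities gives

$$\mathbb P(E_T^c)\le T\big(2\eta+CT^2\delta^2+S^{-3}+CS^{-4}\big)\le\varepsilon.$$

On $E_T$, every total variation error is at most $\delta\le\varepsilon$. The cost follows from Theorem 4 and the value of $\eta$. ∎

### A.4 Proof of Theorem 6

Let $x_1=w+u$ and $y_1=x_1+v$, with $Q=I$ and $R=2I$. The simulator ignores its input and draws $w$ from an unknown law. Put

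$$m=\lfloor n_x^{1/5}\rfloor,\qquad r=\Big\lfloor\frac{\log m}{2\log70}\Big\rfloor,\qquad M=\binom mr\ge e^{c\log^2n}.$$

*The family.* For $\theta\in\{-1,1\}^M$, indexed by the $r$-element subsets $I$ of $\{1,\dots,m\}$, define

$$g_\theta(s)=\frac1{20m^{3/2}\sqrt M}\sum_I\theta_I\prod_{i\in I}s_i.$$

Hoeffding's inequality and a union bound over the vertices of $[-1,1]^m$ show that, for at least half of the $\theta$, we have $|g_\theta|\le1/(10m)$ at every vertex. By multilinearity, the same bound holds throughout the cube for $g_\theta$ and for its first and second partial derivatives.

A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. We can therefore choose at least $\frac12e^{M/8}$ such $\theta$, with pairwise Hamming distances at least $M/4$.

Consider the law on $\mathbb R^m$ with density $1+g_\theta(\sin w)$ relative to $\mathcal N(0,I)$. The Hessian of the logarithm of this density has norm at most $1/9+1/81<1/8$. Let $\nu_\theta$ be the product of $\lfloor n_x/m\rfloor\ge m^4$ copies of this law, with standard Gaussian remaining coordinates. It has the stated curvature bounds and satisfies Assumption A with $\kappa=2$.

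*Separation of the posteriors.* In the unperturbed Gaussian model,

$$\mathbb E[\sin w_i\mid x]=e^{-1/4}\sin(x_i/2),\qquad x\mid y\sim\mathcal N(y/2,I).$$

Relative to the latter law, the posterior on one block has density

$$f_\theta(x)=\frac{1+e^{-r/4}g_\theta(\sin(x/2))}{Z_\theta},\qquad Z_\theta\in[0.9,1.1].$$

Under $\mathcal N(y/2,I)$, for every $y$,

$$e^{-1/2}\,\mathrm{Var}\big(\sin(x_i/2)\big)\ge\tfrac12e^{-1/2}(1-e^{-1/4})^2\ge\tfrac1{70}.$$

Project $f_\theta-f_{\theta'}$ onto the products of $r$ distinct centred variables $\sin(x_i/2)-\mathbb E\sin(x_i/2)$, which are orthogonal. At least $M/4$ of the coefficients of $f_\theta$ and $f_{\theta'}$ have opposite signs. Hence

$$\mathbb E(f_\theta-f_{\theta'})^2\ge c\,70^{-r}m^{-3}\ge cm^{-7/2}.$$

Both densities are at most $2$, so $\mathbb E\sqrt{f_\theta f_{\theta'}}\le1-cm^{-7/2}$. Multiplying over the blocks, the affinity of the full posteriors is at most $e^{-c\sqrt m}$. For large $n$, their total variation distance therefore exceeds $2/3$, for every $y$.

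*Information.* An output within $1/3$ of the true posterior identifies $\theta$. Since $\mathrm{KL}(\nu_\theta\,\|\,\mathcal N(0,I))\le n$, the observation and the $N$ simulations carry at most $(N+1)n$ nats about a uniformly chosen $\theta$.

By Fano's inequality, success with probability $1/2$ requires $(N+1)n\ge cM$. This proves the theorem. ∎

## References

[1] F. E. De Melo, S. Maskell, M. Fasiolo and F. Daum, "Stochastic particle flow for nonlinear high-dimensional filtering problems," arXiv:1511.01448.

[2] F. Daum and J. Huang, "Curse of dimensionality and particle filters," *IEEE Aerospace Conference*, 2003.

[3] P. Bickel, B. Li and T. Bengtsson, "Sharp failure rates for the bootstrap particle filter in high dimensions," *IMS Collections*, vol. 3, 2008.

[4] P. Rebeschini and R. van Handel, "Can local particle filters beat the curse of dimensionality?," *Ann. Appl. Probab.*, vol. 25, 2015.

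[5] J. A. Carrillo, F. Hoffmann, A. M. Stuart and U. Vaes, "The mean-field ensemble Kalman filter: near-Gaussian setting," *SIAM J. Numer. Anal.*, vol. 62, 2024.

[6] A. Spantini, R. Baptista and Y. Marzouk, "Coupling techniques for nonlinear ensemble filtering," *SIAM Review*, vol. 64, 2022.

[7] F. Bao, Z. Zhang and G. Zhang, "A score-based filter for nonlinear data assimilation," *J. Comput. Phys.*, 2024.

[8] F. J. N. Jorgensen, R. Baptista, F. Hoffmann and Y. Marzouk, "Quantitative Wasserstein propagation of chaos for transport ensemble filters," arXiv:2606.25346.

[9] M. Klaas, N. de Freitas and A. Doucet, "Toward practical $N^2$ Monte Carlo: the marginal particle filter," *UAI*, 2005.

[10] F. Septier and G. W. Peters, "Langevin and Hamiltonian based sequential MCMC for efficient Bayesian filtering in high-dimensional spaces," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

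[11] K. Gatmiry, J. Kelner and H. Lee, "Learning mixtures of Gaussians using diffusion models," arXiv:2404.18869.

[12] S. Chen, V. Kontonis and K. Shah, "Learning general Gaussian mixtures with efficient score matching," arXiv:2404.18893.

[13] "Learning a distribution can be exponentially easier than learning its score," arXiv:2612.27425.

[14] "Gaussian-rate polynomial approximation for strongly log-concave measures," arXiv:2612.44755.

[15] G. Chandrasekaran, J. Gaitonde, A. Moitra and A. Vasilyan, "Low-degree learning from localization schemes," arXiv:2604.06109.

[16] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," *UAI*, 1998.

[17] O. Bousquet, D. Kane and S. Moran, "The optimal approximation factor in density estimation," *COLT*, 2019.

[18] Y. Chen and R. Eldan, "Localization schemes: a framework for proving mixing bounds for Markov chains," *FOCS*, 2022.

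[19] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems*, Springer, 1985.

[20] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[21] D. Mikulincer and Y. Shenfeld, "The Brownian transport map," *Probab. Theory Relat. Fields*, 2024.

[22] S. Lototsky, R. Mikulevicius and B. Rozovskii, "Nonlinear filtering revisited: a spectral approach," *SIAM J. Control Optim.*, vol. 35, 1997.

[23] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart, "Being robust (in high dimensions) can be practical," *ICML*, 2017.

[24] J. Steinhardt, M. Charikar and G. Valiant, "Resilience: a criterion for learning in the presence of arbitrary outliers," *ITCS*, 2018.

[25] A. Saumard and J. A. Wellner, "Log-concavity and strong log-concavity: a review," *Statistics Surveys*, vol. 8, 2014.

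[26] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed., De Gruyter, 2011.

[27] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[28] P. K. Kothari and J. Steinhardt, "Better agnostic clustering via relaxed tensor norms," arXiv:1711.07465.

[29] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.
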